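# Sharp Limits on Improving Rényi Generalization Bounds for Quantum Learning via Measured Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warsi, Dasgupta and Hayashi bounded the generalization error of quantum learning algorithms by a modified sandwiched Rényi divergence, and observed that the smaller measured Rényi divergence may be used instead. We determine the largest gain this substitution can give. For $\alpha\in(0,1)$, $z\ge\max\{\alpha,1-\alpha\}$ and $\beta\in(0,\infty)$, we find the smallest constant $C$ such that the $\alpha$-$z$ and measured Rényi divergences satisfy $D_{\alpha,z}\le C\,D^{\mathbb M}_\beta$ for all finite-dimensional states. The constant is given by a scalar equation and is approached on qubits. For the sandwiched divergence with $\alpha=\beta=2/3$, it is the golden ratio. We then consider their bound on the expected generalization error with the order optimized. No quantum Rényi divergence that is monotone under measurements lowers this bound by more than an explicit factor $\sqrt\Gamma\approx1.331$. With the measured divergence, learners with a one-qubit hypothesis approach this factor.

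## I. Introduction

Information-theoretic generalization bounds control the difference between true and empirical loss by the dependence of a hypothesis on its data. The classical bounds use mutual information [3], [4] or Rényi divergence [5]. Caro et al. [2] developed a framework for such bounds when the data and the hypothesis are quantum. Warsi, Dasgupta and Hayashi [1] extended it to Rényi divergences. Later work treats privacy [6] and refines the bounds in probability [7].

The proofs in [1] rest on a variational expression whose value is the measured Rényi divergence $D^{\mathbb M}_\alpha$. That quantity has no closed form in general, so the results are stated with an explicit upper bound on it, the modified sandwiched divergence $\overline D_\alpha$. Remarks 4 and 6 of [1] point out that returning to $D^{\mathbb M}_\alpha$ tightens the bounds. No quantum Rényi divergence that is monotone under measurements is smaller than $D^{\mathbb M}_\alpha$. The size of this gain therefore decides how far the bounds can be improved by choosing a better divergence.

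Lemma 2 of [1] compares the two divergences through an additive error, which is negligible when they grow linearly with the system size. A generalization bound, however, is often of most interest when its divergences are small. The relevant quantity is then their ratio.

Our main result determines the largest value of this ratio. More generally, it gives the best constant between any $\alpha$-$z$ divergence of order below one that obeys data processing and a measured Rényi divergence of any finite positive order. Comparing different orders is necessary for the application, because the bound in [1] is optimized over the order.

The lower bound on the measured divergence is proved by contradiction. We take a worst pair of states and apply a weak measurement to it. A partial fraction expansion supplies a direction in which this measurement gains too much information for the pair to have been worst. Table I summarizes the results.

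**Table I.** Constants obtained through the fidelity, and the best constants. In the first three rows $\alpha\in(\frac12,1)$ and $\eta=(1-\alpha)/\alpha$. The function $\theta$ is given in Definition 3.

| Comparison | Through the fidelity | Best possible |
|---|---|---|
| Modified sandwiched: $\overline D_\alpha\le C D^{\mathbb M}_\alpha$ | $\alpha/(1-\alpha)$ | $1/\theta(\eta,\eta)$ (Corollary 1) |
| Petz: $D_\alpha\le C D^{\mathbb M}_\alpha$ | $1/(1-\alpha)$ | $1/\theta(1-\alpha,\eta)$ (Corollary 1) |
| $\overline D_\alpha\le C D^{\mathbb M}_\beta$, $\beta\ge\alpha/(1-\alpha)$ | $\alpha/(1-\alpha)$ | $1$ (Corollary 2) |
| Gain in the optimized bound of [1] | $\sqrt2$ | $\sqrt\Gamma\approx1.331$ (Theorem 2) |

### Organization of this paper and our contributions

- Section II collects the definitions and the published facts that we use.
- Section III recalls the generalization bound of [1] and the known comparisons between divergences.
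- Section IV proves the lower bound on the measured divergence and constructs qubit states that match it (Theorem 1). As consequences, we obtain the exact range of orders for which the constant is one, and the largest advantage of collective over single-copy measurements.
- Section V determines the largest gain in the optimized generalization bound and constructs learners that approach it (Theorem 2).

## II. Notations, Facts and Definitions

Hilbert spaces are finite-dimensional, alphabets are finite, and logarithms are natural. For a vector $\psi$, we also write $\psi$ for $|\psi\rangle\langle\psi|$ inside a divergence.

**Definition 1** (Measured Rényi divergence). For $\beta\in(0,1)\cup(1,\infty)$ let $f_\beta(p,q):=p^\beta q^{1-\beta}$, with $f_\beta(0,q):=0$, and with $f_\beta(p,0):=\infty$ if $p>0$ and $\beta>1$. For $\rho,\sigma\succeq0$, let $Q^{\mathbb M}_\beta(\rho\|\sigma)$ be the infimum (if $\beta<1$) or supremum (if $\beta>1$) of
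$$\sum_j f_\beta\big(\mathrm{Tr}[N_j\rho],\mathrm{Tr}[N_j\sigma]\big)$$
over finite POVMs $\{N_j\}$. For states, $D^{\mathbb M}_\beta:=\frac1{\beta-1}\log Q^{\mathbb M}_\beta$. The quantity $D^{\mathbb M}_1$ is the supremum over POVMs of the Kullback–Leibler divergence of the outcome distributions.

**Definition 2** ($\alpha$-$z$ Rényi divergence [10]). For states $\rho,\sigma$, $\alpha\in(0,1)$ and $z>0$,
$$D_{\alpha,z}(\rho\|\sigma):=\frac1{\alpha-1}\log\mathrm{Tr}\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big].$$
The Petz divergence $D_\alpha$ has $z=1$. The sandwiched divergence $\tilde D_\alpha$ has $z=\alpha$, and is also defined for $\alpha\ge1$ [12]. The modified sandwiched divergence $\overline D_\alpha$ of [1] has $z=\max\{\alpha,1-\alpha\}$ for $\alpha<1$, and equals $\tilde D_\alpha$ for $\alpha\ge1$.

For a unit vector $\psi$ and $r=(1-\alpha)/z$, the definition gives
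$$D_{\alpha,z}(\psi\|\sigma)=\Delta_r(\psi\|\sigma):=-\frac1r\log\langle\psi|\sigma^r|\psi\rangle.\tag{1}$$
By the power mean inequality, $\Delta_r$ is nonincreasing in $r$.

**Definition 3.** For $\eta\in(-1,1]$ and $\theta\in[0,1)$ let
$$k_\eta(\theta):=\int_0^1(1-\theta t)^{-1-\eta}\,dt,\qquad\text{so that}\qquad(1-\theta)^{-\eta}=1+\eta\theta\,k_\eta(\theta).\tag{2}$$
For $r\in(0,1)$ let
$$\theta(r,\eta):=\sup\Big\{\theta\in(0,1):k_\eta(\theta)\le\frac1{1-r}\Big\},$$
and let $\theta(1,\eta):=1$.

**Lemma 1.** Let $r\in(0,1)$ and $\eta\in(-1,1]$.

(i) $\theta(r,\eta)=1$ if and only if $r\ge1+\eta$. Otherwise $\theta(r,\eta)$ is the unique solution in $(0,1)$ of $k_\eta(\theta)=1/(1-r)$.

(ii) If $\eta>0$, then $\theta(r,\eta)\le r/\eta$.

(iii) For fixed $\eta$, $\theta(r,\eta)\to0$ as $r\to0$.

*Proof.* See Appendix A.

**Fact 1.** The divergence $D^{\mathbb M}_\beta$ is nondecreasing in $\beta$ and jointly lower semicontinuous in the states. It equals the classical Rényi divergence on commuting pairs. These properties are inherited from the classical divergence [21]. Further, for $\alpha\in(0,1)$, the definitions give
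$$\frac{D^{\mathbb M}_\alpha(\rho\|\sigma)}\alpha=\frac{D^{\mathbb M}_{1-\alpha}(\sigma\|\rho)}{1-\alpha},\qquad\frac{D_{\alpha,z}(\rho\|\sigma)}\alpha=\frac{D_{1-\alpha,z}(\sigma\|\rho)}{1-\alpha}.\tag{3}$$

**Fact 2** (Data processing [10], [11]). If $\alpha\in(0,1)$ and $z\ge\max\{\alpha,1-\alpha\}$, then $D_{\alpha,z}$ does not increase under quantum channels. In particular, $D^{\mathbb M}_\alpha\le D_{\alpha,z}$.

**Fact 3** (Variational form [8]). Let $\beta\in[\frac12,\infty)$ and $\eta=(1-\beta)/\beta$. Let $\ell_\eta(x):=(1-x^{-\eta})/\eta$, with $\ell_0:=\log$. For states $\rho,\sigma$,
$$\frac{Q^{\mathbb M}_\beta(\rho\|\sigma)-1}{\beta-1}=\sup_{\omega\succ0}\big\{\mathrm{Tr}[\rho\,\ell_\eta(\omega)]+1-\mathrm{Tr}[\sigma\omega]\big\},\tag{4}$$
where the left side is read as $D^{\mathbb M}_1(\rho\|\sigma)$ at $\beta=1$. The objective is concave in $\omega$.

**Fact 4** (Uhlmann's theorem for measured divergences [9, Corollary 4]). Let $\beta\ge\frac12$. For all states $\rho_{AR}$ and $\sigma_A$, there is an extension $\sigma_{AR}$ of $\sigma_A$ with $D^{\mathbb M}_\beta(\rho_{AR}\|\sigma_{AR})=D^{\mathbb M}_\beta(\rho_A\|\sigma_A)$.

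**Fact 5** ([1], [12], [14]). For $\alpha\in(0,1)$, $\overline D_\alpha$ is additive under tensor products, and $\overline D_\alpha(\rho\|\sigma)=\lim_n\frac1nD^{\mathbb M}_\alpha(\rho^{\otimes n}\|\sigma^{\otimes n})$. The divergence $\tilde D_\alpha$ is nondecreasing in $\alpha\in[\frac12,\infty)$.

**Fact 6** (Beta integrals). For $r\in(0,1)$, $c_r:=\sin(\pi r)/\pi$ and $x\ge0$,
$$c_r\int_0^\infty\frac{x\,t^{r-1}}{x+t}\,dt=x^r,\qquad c_r\int_0^\infty\frac{t^{r-1}}{(1+t)^2}\,dt=1-r.$$

## III. Discussion on Previous Works

### A. Generalization bounds for quantum learning

In the framework of [1], [2], a sample $S\sim P^n$ comes with a state $\rho(S)$ on a test system and a training system. The learner measures the training system, obtains a classical hypothesis $W$, and maps the measured system to a quantum hypothesis. Both operations may depend on $S$, and the second may depend on $W$.

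Write $\sigma(w,s)$ for the resulting state of the test and hypothesis systems, and $\sigma_{hyp}(w,s)$ for its hypothesis marginal. Put $\sigma_{hyp}(w):=\mathbb E[\sigma_{hyp}(w,S)\mid W=w]$. Given loss observables $\hat L(w,s)$ and an independent sample $\bar S\sim P^n$, the expected generalization error of [1] is
$$\overline{\mathrm{gen}}:=\mathbb E\,\mathrm{Tr}\big[\hat L(W,\bar S)\big(\rho_{te}(\bar S)\otimes\sigma_{hyp}(W)\big)\big]-\mathbb E\,\mathrm{Tr}\big[\hat L(W,S)\sigma(W,S)\big].$$

For a family of divergences $\mathbf D=(\mathbf D_\alpha)$ and $\mu>0$, define
$$B(\mathbf D):=\inf_{\alpha\in(0,1)}\sqrt{\frac{2\mu^2}\alpha}\;\mathbb E\Big[\sqrt{\mathbf D_\alpha\big(\sigma(W,S)\,\|\,\rho_{te}(S)\otimes\sigma_{hyp}(W,S)\big)}+\sqrt{\mathbf D_\alpha\big(\sigma_{hyp}(W,S)\,\|\,\sigma_{hyp}(W)\big)}\Big].\tag{5}$$
With $D^c_\gamma$ the classical Rényi divergence and $\tau>0$, define also
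$$B_c:=\inf_{\gamma\in(0,1)}\mathbb E\sqrt{2\tau^2D^c_\gamma(P_{S|W}\|P^n)/\gamma}.$$

**Proposition 1** ([1, Theorem 2 and Remark 6]). Suppose that each $\hat L(w,s)$ is $\mu$-sub-Gaussian in the three states $\sigma(w,s)$, $\rho_{te}(s)\otimes\sigma_{hyp}(w,s)$ and $\rho_{te}(s)\otimes\sigma_{hyp}(w)$. Suppose that, for each $w$, its expectation in the third state is a $\tau$-sub-Gaussian function of $s$ under both $P^n$ and $P_{S|W=w}$. Then
$$|\overline{\mathrm{gen}}|\le B(D^{\mathbb M})+B_c\le B(\overline D)+B_c.$$

The hypotheses hold with $\mu=\tau=\frac12$ whenever $0\preceq\hat L(w,s)\preceq\mathbb I$ [1, Lemma 1]. There is a second bound in [1] for $\alpha>1$, without the factor $1/\alpha$. By monotonicity in the order, its quantum part is never smaller than (5), for either family. We therefore work with (5).

### B. Comparisons between divergences

Pinching bounds the difference between sandwiched and measured divergences by a term that depends on the spectrum of a state [13], [14], [1, Lemma 2]. The one-shot inequalities of [18], [19], which relate Rényi and smoothed divergences, also carry additive corrections. Such bounds do not control ratios of small divergences. The inequality $\alpha D_\alpha\le\tilde D_\alpha\le D_\alpha$ of Iten, Renes and Sutter [17] is multiplicative, but it compares two unmeasured divergences.

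The closest earlier bounds that we know of pass through the fidelity, which is attained by a measurement. For $\alpha\in[\frac12,1)$,
$$\tilde D_\alpha\le\frac\alpha{1-\alpha}D^{\mathbb M}_{1/2},\qquad D_\alpha\le\frac1{1-\alpha}D^{\mathbb M}_{1/2}.\tag{6}$$
The first is a special case of [16, Lemma 1], and the second is from [15]. Together with $D^{\mathbb M}_{1/2}\le D^{\mathbb M}_\beta$ for $\beta\ge\frac12$ and (3), they give the middle column of Table I.

In the other direction, comparing the associated Fisher metrics near a pure state (see [20] for the sandwiched metric) shows that the constants at equal orders are at least $\frac1{2(1-\alpha)}$ and $\frac1{2\alpha(1-\alpha)}$, respectively. Table II below shows that the true constants can lie strictly between these estimates and those from (6).

## IV. Sharp Lower Bounds on the Measured Rényi Divergence

Fact 4 reduces the problem to a pure first argument, just as Uhlmann's theorem does for (6). The main work is the pure case.

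### A. A weak measurement

Fix $r\in(0,1)$, a unit vector $\psi$ and a state $\sigma$. For a vector $u$ and $\lambda\ge0$, put
$$E_\lambda:=(\mathbb I+\lambda|u\rangle\langle u|)^{-1/2},\qquad\lambda':=\frac\lambda{1+\lambda\|u\|^2},$$
so that $E_\lambda^2+\lambda'|u\rangle\langle u|=\mathbb I$. This is a measurement that rarely clicks, and applies $E_\lambda$ when it does not. Optimizing one such step at a time is in the spirit of Dolinar's receiver [22]. Define
$$p:=|\langle u|\psi\rangle|^2,\qquad q:=\langle u|\sigma|u\rangle,\qquad R(t):=t\langle u|(\sigma+t)^{-1}|\psi\rangle,$$
$$\Lambda(u):=c_r\int_0^\infty t^{r-1}\big(p-|R(t)|^2\big)\,dt.$$

**Lemma 2.** The function $V_\lambda:=\langle\psi|E_\lambda(E_\lambda\sigma E_\lambda)^rE_\lambda|\psi\rangle$ has right derivative $-\Lambda(u)$ at $\lambda=0$.

*Proof.* See Appendix B. The state $\sigma$ need not be invertible.

The next lemma chooses the direction $u$. Its bound is independent of the spectrum of $\sigma$, which is why the final constant is independent of the dimension.

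**Lemma 3.** Suppose that $\sigma\ne|\psi\rangle\langle\psi|$ and that no eigenvector of $\sigma$ with positive eigenvalue is orthogonal to $\psi$. Then there is a vector $u$ with $p=1$ and $\Lambda(u)\ge1/(1-r)$.

*Proof.* Let $x_1,\dots,x_m$ be the distinct eigenvalues of $\sigma$ whose spectral projections $\Pi_i$ satisfy $\Pi_i\psi\ne0$. One of them may be zero. By assumption, every positive eigenvalue is simple and occurs in this list, so $\sum_ix_i=1$. If $m=1$, then $\sigma=|\psi\rangle\langle\psi|$. Hence $m\ge2$.

Put $t_0:=r/(1-r)$ and define real numbers $a_i$ by the partial fraction expansion
$$\frac{(t-t_0)\,t^{m-2}}{\prod_{i}(t+x_i)}=\sum_{i=1}^m\frac{a_i}{t+x_i}.$$
Multiplying by $t$ and letting $t\to\infty$ gives $\sum_ia_i=1$. Choose
$$u:=\sum_i\frac{a_i\,\Pi_i\psi}{\|\Pi_i\psi\|^2}.$$
Then $\langle u|\psi\rangle=1$, and for $t>0$,
$$|R(t)|=\frac{|t-t_0|\,t^{m-1}}{\prod_i(t+x_i)}\le\frac{|t-t_0|}{t+1},$$
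because $\prod_i(t+x_i)\ge t^m+t^{m-1}\sum_ix_i$. Therefore
$$\Lambda(u)\ge c_r\int_0^\infty t^{r-1}\Big[\frac{2(1+t_0)}{1+t}-\frac{(1+t_0)^2}{(1+t)^2}\Big]dt\overset a=2(1+t_0)-(1-r)(1+t_0)^2=\frac1{1-r},$$
where $a$ follows from Fact 6. ∎

### B. The bound for a pure state

**Lemma 4.** Let $r\in(0,1]$, $\beta\in[\frac12,\infty)$ and $\eta=(1-\beta)/\beta$. For every unit vector $\psi$ and state $\sigma$,
$$D^{\mathbb M}_\beta(\psi\|\sigma)\ge\theta(r,\eta)\,\Delta_r(\psi\|\sigma).\tag{7}$$

*Proof.* The measurement $\{|\psi\rangle\langle\psi|,\mathbb I-|\psi\rangle\langle\psi|\}$ gives $D^{\mathbb M}_\beta\ge\Delta_1$. This proves (7) for $r=1$, and also when $\sigma\psi=0$.

Now let $r<1$ and $\beta\ne1$. The order $\beta=1$ is treated at the end. Fix the dimension $d$ and a number $\theta$ with $0<\theta<\theta(r,\eta)$. It suffices to show that
$$J(\psi,\sigma):=D^{\mathbb M}_\beta(\psi\|\sigma)-\theta\Delta_r(\psi\|\sigma)$$
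is nonnegative whenever $\sigma\psi\neq0$. Suppose that it takes a negative value.

**Step 1: $J$ attains its minimum.** Let $\beta<1$, and measure in an eigenbasis $\{|i\rangle\}$ of $\sigma$, with eigenvalues $x_i$. By concavity of $t\mapsto t^\beta$,
$$Q^{\mathbb M}_\beta(\psi\|\sigma)\le\sum_{i=1}^d\big(|\langle i|\psi\rangle|^2x_i^\eta\big)^\beta\le d^{1-\beta}\langle\psi|\sigma^\eta|\psi\rangle^\beta.$$
Thus $D^{\mathbb M}_\beta\ge\Delta_\eta-\log d$. We have $\Delta_\eta\ge\Delta_r$ if $\eta\le r$. If $\eta>r$, then $\sigma^\eta\preceq\sigma^r$ gives $\Delta_\eta\ge(r/\eta)\Delta_r$. For $\beta>1$, the same estimate gives $D^{\mathbb M}_\beta\ge D^{\mathbb M}_{1/(1+r)}\ge\Delta_r-\log d$.

By Lemma 1(ii), in all cases $J\ge c\,\Delta_r-\log d$ for some $c>0$. The set $\{J\le0\}$ therefore lies in the compact set $\{\Delta_r\le c^{-1}\log d\}$, on which $J$ is lower semicontinuous. So $J$ attains a minimum $J_*<0$. From now on, $(\psi,\sigma)$ denotes a minimizer.

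**Step 2: a condition at the minimizer.** Put $\xi:=\eta\theta/r$. For a vector $\varphi$ and $T\succeq0$ with $T\varphi\ne0$, define
$$G(\varphi,T):=\langle\varphi|T^r|\varphi\rangle^{\beta\xi}\,\|\varphi\|^{2\beta(1-\xi)}\,(\mathrm{Tr}\,T)^{(1-\beta)(1-\theta)}.$$
Since $r\beta\xi=(1-\beta)\theta$, this function is homogeneous of degree $\beta$ in $|\varphi\rangle\langle\varphi|$ and of degree $1-\beta$ in $T$. The same is true of $Q^{\mathbb M}_\beta$. On normalized pairs, $Q^{\mathbb M}_\beta/G=e^{(\beta-1)J}$.

Let $C:=e^{(\beta-1)J_*}$. If $\beta<1$, then $C>1$ and $Q^{\mathbb M}_\beta\le CG$ everywhere. If $\beta>1$, then $0<C<1$ and $Q^{\mathbb M}_\beta\ge CG$ everywhere. In both cases equality holds at $(\psi,\sigma)$.

Fix any vector $u$. If $\{N_j\}$ is a POVM, then so is $\{E_\lambda N_jE_\lambda\}\cup\{\lambda'|u\rangle\langle u|\}$. For $\beta<1$ and small $\lambda>0$, this gives
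$$\begin{aligned}CG(\psi,\sigma)=Q^{\mathbb M}_\beta(\psi\|\sigma)&\le Q^{\mathbb M}_\beta(E_\lambda\psi\,\|\,E_\lambda\sigma E_\lambda)+\lambda'f_\beta(p,q)\\&\le CG(E_\lambda\psi,E_\lambda\sigma E_\lambda)+\lambda'f_\beta(p,q).\end{aligned}$$
For $\beta>1$ both inequalities are reversed.

Write $V:=\langle\psi|\sigma^r|\psi\rangle\in(0,1]$. We have $\|E_\lambda\psi\|^2=1-\lambda'p$ and $\mathrm{Tr}[E_\lambda\sigma E_\lambda]=1-\lambda'q$. By Lemma 2, the right derivative of $G(E_\lambda\psi,E_\lambda\sigma E_\lambda)$ at zero is $-g(u)$, where
$$g(u):=V^{\beta\xi}\Big[\beta\Big(\frac{\xi\Lambda(u)}V+(1-\xi)p\Big)+(1-\beta)(1-\theta)q\Big].\tag{8}$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$, we obtain for every $u$
$$Cg(u)\le f_\beta(p,q)\quad\text{if }\beta<1,\qquad Cg(u)\ge f_\beta(p,q)\quad\text{if }\beta>1.\tag{9}$$

**Step 3: choice of $u$.** Suppose that an eigenvector $u$ of $\sigma$ with positive eigenvalue is orthogonal to $\psi$. Then $p=0$, $\Lambda(u)=0$ and $q>0$. So $f_\beta(p,q)=0$, while $g(u)$ is nonzero and has the sign of $1-\beta$. This contradicts (9). Also $\sigma\ne|\psi\rangle\langle\psi|$, because $J_*<0$.

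We may therefore take $u$ from Lemma 3, so that $p=1$ and $\Lambda(u)\ge1/(1-r)$. Put $A:=1-\xi+\xi\Lambda(u)/V$, and for $y\ge1$ define
$$h(y):=y^{-\xi}\Big(1-\xi+\frac{\xi y}{1-r}\Big).$$
Then
$$h(1)=1+\frac{\eta\theta}{1-r},\qquad h'(y)=\xi(1-\xi)\,y^{-\xi-1}\Big(\frac y{1-r}-1\Big).\tag{10}$$
Recall that $k_\eta(\theta)\le1/(1-r)$ and $\beta\eta=1-\beta$.

**Case 1: $\beta\in[\frac12,1)$.** Here $\eta>0$, and $0<\xi<1$ by Lemma 1(ii). So $h$ is increasing, and
$$V^\xi A\ge h(1/V)\ge h(1)\overset a\ge(1-\theta)^{-\eta},$$
where $a$ follows from (2) and (10). In particular $g(u)>0$. The weighted arithmetic–geometric mean inequality, applied to (8), gives
$$g(u)\ge(V^\xi A)^\beta\big((1-\theta)q\big)^{1-\beta}\ge q^{1-\beta}=f_\beta(1,q).$$
Since $C>1$, this contradicts (9).

**Case 2: $\beta\in(1,\infty)$.** Here $\eta<0$ and $\xi<0$. So $h$ is decreasing, and
$$V^\xi A\le h(1/V)\le h(1)\le(1-\theta)^{-\eta}.$$
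We have $q>0$, since otherwise the right side of (9) is infinite. Let $t_+:=\max\{t,0\}$. The convex function $t\mapsto t_+^\beta$ lies above its tangent $\beta t+1-\beta$. Applying this at $t=A/((1-\theta)q)$ gives
$$g(u)\le(V^\xi A)_+^\beta\big((1-\theta)q\big)^{1-\beta}\le q^{1-\beta}=f_\beta(1,q).$$
Since $0<C<1$ and $f_\beta(1,q)>0$, this again contradicts (9).

This proves (7) for $\beta\ne1$. Finally, let $\beta=1$ and $0<\theta<\theta(r,0)$. Then $k_0(\theta)<1/(1-r)$. By continuity, $\theta\le\theta(r,\eta)$ for all small $\eta>0$. Hence $D^{\mathbb M}_1\ge D^{\mathbb M}_{1/(1+\eta)}\ge\theta\Delta_r$, which completes the proof. ∎

### C. A family of qubit states

We construct pairs whose optimal measurement is known exactly, by solving the optimality condition of (4) for $\sigma$.

Fix $\beta\in[\frac12,\infty)$ and $\theta\in(0,1)$. Put $\eta=(1-\beta)/\beta$, $k:=k_\eta(\theta)$ and $b:=(1-\theta)^{-1-\eta}$. The integral in (2) shows that $1<k<b$. Writing $1-\theta=e^{-2x}$, we have
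$$k=\sqrt b\;\frac{\sinh(\eta x)}{\eta\sinh x}\le\sqrt b,\tag{11}$$
where $\sinh(\eta x)/\eta$ is read as $x$ at $\eta=0$. Hence, for $\varepsilon>0$, the following are a unit vector and a state:
$$\psi_\varepsilon:=\frac1{\sqrt{1+\varepsilon}}\begin{pmatrix}1\\\sqrt\varepsilon\end{pmatrix},\qquad\sigma_\varepsilon:=\frac1{1+b\varepsilon}\begin{pmatrix}1&k\sqrt\varepsilon\\k\sqrt\varepsilon&b\varepsilon\end{pmatrix}.\tag{12}$$
For small $\varepsilon$, let $\delta$ be the smaller eigenvalue of $\sigma_\varepsilon$. Let $\nu$ be the squared overlap of $\psi_\varepsilon$ with the corresponding eigenvector.

**Lemma 5.** As $\varepsilon\to0$,
$$D^{\mathbb M}_\beta(\psi_\varepsilon\|\sigma_\varepsilon)=\theta(b-k)\varepsilon+O(\varepsilon^2),\tag{13}$$
$$\delta=(b-k^2)\varepsilon+O(\varepsilon^2),\qquad\nu=(k-1)^2\varepsilon+O(\varepsilon^2).\tag{14}$$
For each fixed $r\in(0,1]$,
$$\Delta_r(\psi_\varepsilon\|\sigma_\varepsilon)=\Big(b-k^2+\frac{(k-1)^2}r\Big)\varepsilon+o(\varepsilon).\tag{15}$$

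*Proof.* Let $\omega=c\,\mathrm{diag}(1,1-\theta)$, where $c^{1+\eta}=(1+b\varepsilon)/(1+\varepsilon)$. The matrix of first divided differences of $\ell_\eta$ at the eigenvalues of $\omega$ is
$$c^{-1-\eta}\begin{pmatrix}1&k\\k&b\end{pmatrix}.$$
The gradient of $\mathrm{Tr}[|\psi_\varepsilon\rangle\langle\psi_\varepsilon|\,\ell_\eta(\cdot)]$ at $\omega$ is the entrywise product of this matrix with $|\psi_\varepsilon\rangle\langle\psi_\varepsilon|$. That product is $\sigma_\varepsilon$. Hence $\omega$ is a stationary point of the concave objective in (4), and so a maximizer.

Since $\omega$ is diagonal, the maximum depends only on the diagonal entries of the two states. Applying (4) to their diagonal parts shows that the measurement in the standard basis is optimal. Its outcome distributions are $(1,\varepsilon)/(1+\varepsilon)$ and $(1,b\varepsilon)/(1+b\varepsilon)$. For $\beta\ne1$, their Rényi divergence is
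$$\frac{b^{1-\beta}-\beta-(1-\beta)b}{\beta-1}\,\varepsilon+O(\varepsilon^2).$$
By (2), $b^{1-\beta}=(1-\theta)b=1+\eta\theta k$, so the coefficient equals $\theta(b-k)$. For $\beta=1$ the coefficient is $b-1-\log b$, which again equals $\theta(b-k)$. This proves (13).

The determinant of $\sigma_\varepsilon$ is $(b-k^2)\varepsilon/(1+b\varepsilon)^2$. Its leading eigenvector is proportional to $(1,k\sqrt\varepsilon+O(\varepsilon^{3/2}))$. These two observations give (14). Finally,
$$\langle\psi_\varepsilon|\sigma_\varepsilon^r|\psi_\varepsilon\rangle=(1-\nu)(1-\delta)^r+\nu\delta^r=1-r\delta-\nu+o(\varepsilon),\tag{16}$$
which gives (15). ∎

### D. The best constants

**Theorem 1.** Let $\alpha\in(0,1)$, $z\ge\max\{\alpha,1-\alpha\}$ and $\beta\in(0,\infty)$. The smallest $C$ such that
$$D_{\alpha,z}(\rho\|\sigma)\le C\,D^{\mathbb M}_\beta(\rho\|\sigma)$$
holds for all states in all finite dimensions is
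$$C=\begin{cases}1\Big/\theta\Big(\dfrac{1-\alpha}z,\dfrac{1-\beta}\beta\Big),&\text{if }\beta\ge\frac12,\\[3mm]\dfrac{\alpha(1-\beta)}{(1-\alpha)\beta}\Big/\theta\Big(\dfrac\alpha z,\dfrac\beta{1-\beta}\Big),&\text{if }\beta<\frac12.\end{cases}$$
No smaller constant is valid even for qubits.

*Proof.* By (3), the case $\beta<\frac12$ follows from the case $\beta>\frac12$ after exchanging the states. So let $\beta\ge\frac12$, $r=(1-\alpha)/z\in(0,1]$ and $\eta=(1-\beta)/\beta$.

Let $\psi$ purify $\rho$, and let $\hat\sigma$ be the extension of $\sigma$ given by Fact 4. Then
$$D^{\mathbb M}_\beta(\rho\|\sigma)=D^{\mathbb M}_\beta(\psi\|\hat\sigma)\overset a\ge\theta(r,\eta)\,D_{\alpha,z}(\psi\|\hat\sigma)\overset b\ge\theta(r,\eta)\,D_{\alpha,z}(\rho\|\sigma),$$
where $a$ follows from Lemma 4 and (1), and $b$ follows from Fact 2.

It remains to prove optimality. If $\theta(r,\eta)=1$, take $\rho=|0\rangle\langle0|$ and $\sigma=\mathbb I/2$. Both divergences then equal $\log2$.

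Otherwise, use (12) with $\theta=\theta(r,\eta)$. By Lemma 1(i), $r=(k-1)/k$, so the coefficient in (15) is $b-k^2+k(k-1)=b-k$. Together with (13), this gives
$$\lim_{\varepsilon\to0}\frac{D_{\alpha,z}(\psi_\varepsilon\|\sigma_\varepsilon)}{D^{\mathbb M}_\beta(\psi_\varepsilon\|\sigma_\varepsilon)}=\frac1{\theta(r,\eta)}.\qquad∎$$

Since $\theta(r,1)=r$, the case $\beta=\frac12$ recovers (6). The case $\beta=\alpha$ gives the following.

**Corollary 1** (Equal orders). Let $\alpha\in(0,1)$, $\alpha_*:=\min\{\alpha,1-\alpha\}$ and $\eta:=\alpha_*/(1-\alpha_*)$. The best constants in $\overline D_\alpha\le K_\alpha D^{\mathbb M}_\alpha$ and $D_\alpha\le K^{\mathrm P}_\alpha D^{\mathbb M}_\alpha$ are
$$K_\alpha=\frac1{\theta(\eta,\eta)},\qquad K^{\mathrm P}_\alpha=\frac1{\theta(\alpha_*,\eta)}.$$

For example, at $\alpha=\frac23$ the number $\theta=1/K_\alpha$ solves $(1-\theta)^{-1/2}=1+\theta$. This reduces to $\theta^2+\theta=1$, so $K_{2/3}=(1+\sqrt5)/2$.

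**Corollary 2** (Orders with constant one). Let $\beta\in(0,\infty)$.

(i) For $\alpha\in(\frac12,1)$, the inequality $\tilde D_\alpha\le D^{\mathbb M}_\beta$ holds for all states if and only if $\beta\ge\alpha/(1-\alpha)$.

(ii) For $\alpha\in(0,1)$, the inequality $D_\alpha\le D^{\mathbb M}_\beta$ holds for all states if and only if $\beta\ge1/(1-\alpha)$.

*Proof.* In both parts $r<1$. For $\beta\ge\frac12$, Theorem 1 and Lemma 1(i) show that the constant is one exactly when $r\ge1/\beta$, and is larger otherwise. The inequalities fail at $\beta=\frac12$, and hence also for smaller $\beta$. ∎

**Corollary 3** (Collective measurements). For $\alpha\in(0,1)$ and any states $\rho_i,\sigma_i$,
$$D^{\mathbb M}_\alpha\Big(\bigotimes_{i=1}^n\rho_i\,\Big\|\,\bigotimes_{i=1}^n\sigma_i\Big)\le K_\alpha\sum_{i=1}^nD^{\mathbb M}_\alpha(\rho_i\|\sigma_i).$$
No smaller constant is valid for all $n$, even for identical qubit pairs.

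*Proof.* The left side is at most $\sum_i\overline D_\alpha(\rho_i\|\sigma_i)$ by Facts 2 and 5, and Corollary 1 applies to each term. Conversely, by the limit in Fact 5, any constant valid for all $n$ is also valid in $\overline D_\alpha\le CD^{\mathbb M}_\alpha$. ∎

**Remark 1.** The restriction to $\alpha<1$ is necessary. If $\alpha\ge1$, then $\tilde D_\alpha\ge\tilde D_{\alpha'}$ for every $\alpha'\in[\frac12,1)$. Let $\alpha'\to1$ in Theorem 1 and use Lemma 1(iii). It follows that $\tilde D_\alpha/D^{\mathbb M}_\beta$ is unbounded on qubits, for every finite $\beta$.

## V. Limits on Improving the Generalization Bound

At a fixed order $\alpha\in(0,1)$, Corollary 1 shows that the measured divergence lowers each quantum term of (5) by a factor of at most $\sqrt{K_\alpha}$. This factor diverges as $\alpha$ approaches $0$ or $1$. We now show that optimizing the order leaves a universal constant.

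Let $x_0\approx1.4914$ be the unique positive solution of $\sinh x=\sqrt2\,x$. Define
$$\theta_0:=1-e^{-2x_0},\qquad\kappa:=k_0(\theta_0)=\frac{2x_0}{\theta_0},$$
$$\Gamma:=\frac{2-1/\kappa}{\theta_0}=1+\coth x_0-\frac1{2x_0}\approx1.771.\tag{17}$$

### A. The largest gain

**Lemma 6.** For every $\beta\in(0,1)$ there is an $\alpha\in(0,1)$, depending only on $\beta$, such that all states satisfy
$$\frac{\overline D_\alpha(\rho\|\sigma)}\alpha\le\Gamma\,\frac{D^{\mathbb M}_\beta(\rho\|\sigma)}\beta.$$

*Proof.* By (3), we may assume $\beta\ge\frac12$. Put $\eta=(1-\beta)/\beta\in(0,1]$, and choose $r:=1-1/k_\eta(\theta_0)$ and $\alpha:=1/(1+r)$. Then $\alpha>\frac12$, $(1-\alpha)/\alpha=r$ and $\theta(r,\eta)=\theta_0$. Theorem 1 gives
$$\frac{\overline D_\alpha}\alpha\le\frac{1+r}{\theta_0}D^{\mathbb M}_\beta.$$
Since $t/(e^t-1)\ge1-t/2$ for $t>0$,
$$\frac1{k_\eta(\theta_0)}=\frac1\kappa\cdot\frac{2\eta x_0}{e^{2\eta x_0}-1}\ge\frac1\kappa-\frac{\eta\theta_0}2.$$
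Using $\kappa>1$ and $1+\eta=1/\beta$, we conclude that
$$1+r\le2-\frac1\kappa+\frac\eta2\le(1+\eta)\Big(2-\frac1\kappa\Big)=\frac{\theta_0\Gamma}\beta.\qquad∎$$

**Theorem 2.** Let $B$ be as in (5).

(i) Let $\mathbf D$ be any family with $\mathbf D_\alpha\ge D^{\mathbb M}_\alpha$ for all $\alpha\in(0,1)$. Then every learner satisfies
$$B(\overline D)\le\sqrt\Gamma\;B(\mathbf D).$$
This applies to every quantum extension of the classical Rényi divergence that is monotone under measurements.

(ii) For every sample size $n\ge1$, there is a family of data distributions and learners, indexed by small $\varepsilon>0$, with a one-qubit hypothesis, $B_c=0$, and
$$\lim_{\varepsilon\to0}\frac{B(\overline D)}{B(D^{\mathbb M})}=\sqrt\Gamma.$$

### B. Proof of Theorem 2

**Part (i).** Fix $\beta\in(0,1)$. The order $\alpha$ supplied by Lemma 6 does not depend on the states. We may therefore apply the lemma to both terms of (5), for every $(w,s)$, with the same $\alpha$. Taking the expectation and then the infimum over $\beta$ gives $B(\overline D)\le\sqrt\Gamma B(D^{\mathbb M})\le\sqrt\Gamma B(\mathbf D)$.

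**Part (ii).** We must realize an extremal pair of states as a hypothesis and its average over the data.

Take the family (12) with $\beta=1$ and $\theta=\theta_0$. Then $k=\kappa$, and (11) with the equation for $x_0$ gives $b=2\kappa^2$. By Lemma 5,
$$\delta\sim\kappa^2\varepsilon,\qquad\nu\sim(\kappa-1)^2\varepsilon,\qquad D^{\mathbb M}_1(\psi_\varepsilon\|\sigma_\varepsilon)\sim\theta_0\kappa(2\kappa-1)\varepsilon.\tag{18}$$
In particular, $\delta>\nu$ for small $\varepsilon$. In a suitable eigenbasis, $\sigma_\varepsilon=\mathrm{diag}(1-\delta,\delta)$ and $\psi_\varepsilon=\psi_+$, where
$$\psi_\pm:=\sqrt{1-\nu}\,|0\rangle\pm\sqrt\nu\,|1\rangle.$$

Let the data alphabet be $\{+,-,*\}$. Put $\zeta:=(\delta-\nu)/(1-\nu)$, and let
$$P(+)=P(-)=\frac{1-\zeta}2,\qquad P(*)=\zeta.$$
The three symbols come with training qubits in the states $\psi_+$, $\psi_-$ and $|1\rangle$, respectively. The test system is in a fixed state, uncorrelated with the rest. The learner outputs a constant $W$ and keeps the training qubit of the first data point as its hypothesis.

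Then $B_c=0$, and the first divergence in (5) vanishes. The averaged hypothesis is diagonal, with second entry $(1-\zeta)\nu+\zeta=\delta$. Thus $\sigma_{hyp}(W)=\sigma_\varepsilon$. The unitary $\mathrm{diag}(1,-1)$ fixes $\sigma_\varepsilon$ and exchanges $\psi_+$ and $\psi_-$, so these two states have the same divergences from $\sigma_\varepsilon$.

We first bound $B(D^{\mathbb M})$ from above. Letting $\alpha\uparrow1$ in (5) and using $D^{\mathbb M}_\alpha\le D^{\mathbb M}_1$,
$$\frac{B(D^{\mathbb M})}{\sqrt{2\mu^2}}\le\sqrt{D^{\mathbb M}_1(\psi_+\|\sigma_\varepsilon)}+\zeta\sqrt{\log(1/\delta)}\overset a=(1+o(1))\sqrt{\theta_0\kappa(2\kappa-1)\varepsilon},\tag{19}$$
where $a$ follows from (18) and $\zeta=O(\varepsilon)$.

Next we bound $\overline D_\alpha(\psi_+\|\sigma_\varepsilon)/\alpha$ from below, uniformly in $\alpha$. By (1), it equals $(1+r)\Delta_r$ with $r=(1-\alpha)/\alpha$ when $\alpha\ge\frac12$. When $\alpha<\frac12$, it equals $\Delta_1/\alpha\ge2\Delta_1$. It therefore suffices to bound $(1+r)\Delta_r$ for $r\in(0,1]$.

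The first equality in (16), together with $-\log t\ge1-t$ and $(1-\delta)^r\le1-r\delta$, gives
$$\Delta_r\ge(1-\nu)\delta+\nu\,\frac{1-\delta^r}r.\tag{20}$$
Put $r_0:=(\kappa-1)^2/(2\kappa-1)^2$. For $r\le r_0$, monotonicity and (20) give
$$(1+r)\Delta_r\ge\Delta_{r_0}\ge\nu\,\frac{1-\delta^{r_0}}{r_0}=(1-o(1))(2\kappa-1)^2\varepsilon.$$
For $r\in[r_0,1]$ we have $\delta^r\le\delta^{r_0}\to0$. Hence, uniformly in this range,
$$(1+r)\Delta_r\ge(1-o(1))(1+r)\Big(\kappa^2+\frac{(\kappa-1)^2}r\Big)\varepsilon\overset a\ge(1-o(1))(2\kappa-1)^2\varepsilon,$$
where $a$ is the Cauchy–Schwarz inequality.

Discarding the nonnegative contribution of the symbol $*$, we obtain
$$\frac{B(\overline D)}{\sqrt{2\mu^2}}\ge(1-o(1))(2\kappa-1)\sqrt\varepsilon.\tag{21}$$
By (19) and (21), the lower limit of $\big(B(\overline D)/B(D^{\mathbb M})\big)^2$ is at least $(2\kappa-1)/(\theta_0\kappa)=\Gamma$. Part (i) gives the matching upper limit. ∎

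**Remark 2.** The proof of part (i) also applies to the optimized quantum terms in [1, Corollary 5 and Theorems 4 and 5]. Each is an increasing function of the quantities $\overline D_\alpha/\alpha$, homogeneous of degree $\frac12$. We claim optimality of $\sqrt\Gamma$ only for (5).

### C. Comparison with the earlier estimates

Table II evaluates Corollary 1. The upper estimates come from (6), and the lower estimates come from the Fisher metrics.

**Table II.** Best constants at equal orders, rounded. Orders $\alpha$ and $1-\alpha$ have the same constants.

| $\alpha$ | Lower estimate | $K_\alpha$ | Upper estimate | Lower estimate | $K^{\mathrm P}_\alpha$ | Upper estimate |
|---|---|---|---|---|---|---|
| $1/2$ | 1 | **1** | 1 | 2 | **2** | 2 |
| $3/5$ | 1.25 | **1.341** | 1.5 | 2.083 | **2.155** | 2.5 |
| $2/3$ | 1.5 | **1.618** | 2 | 2.25 | **2.353** | 3 |
| $3/4$ | 2 | **2.139** | 3 | 2.667 | **2.797** | 4 |
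| $9/10$ | 5 | **5.159** | 9 | 5.556 | **5.714** | 10 |

The states (12) approach each other as $\varepsilon\to0$, yet their limiting ratio can exceed the one given by the Fisher metrics. This is possible because the small eigenvalue of $\sigma_\varepsilon$ is of the same order as the squared rotation angle. A second-order expansion at a fixed invertible state does not describe this regime.

## VI. Conclusion

We have found the best dimension-independent constant between each $\alpha$-$z$ Rényi divergence of order below one in the data-processing range and each measured Rényi divergence of finite positive order. For the optimized bound of [1] on the expected generalization error, passing to the measured divergence gains a factor of at most $\sqrt\Gamma\approx1.331$. Learners with a one-qubit hypothesis approach this factor.

These results concern the choice of divergence in (5). They do not assert that the measured bound equals the actual generalization error. A larger improvement must change the form of the bound or use more information about the loss.

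## Appendix A: Proof of Lemma 1

Since $1+\eta>0$, the function $k_\eta$ is continuous and strictly increasing on $[0,1)$, with $k_\eta(0)=1$. Its limit at $1$ is $\infty$ for $\eta\ge0$ and $-1/\eta$ for $\eta<0$. This limit is at most $1/(1-r)$ exactly when $r\ge1+\eta$, which proves (i). Part (iii) follows because $k_\eta(\theta)>1$ for every $\theta>0$.

Part (ii) is immediate if $r\ge\eta$. If $r<\eta\le1$, Bernoulli's inequality gives $(1-r/\eta)^\eta\le1-r$. By (2),
$$k_\eta(r/\eta)=\frac{(1-r/\eta)^{-\eta}-1}r\ge\frac1{1-r}.$$
Hence $\theta(r,\eta)\le r/\eta$. ∎

## Appendix B: Proof of Lemma 2

For $t>0$,
$$E_\lambda(E_\lambda\sigma E_\lambda+t)^{-1}E_\lambda=(\sigma+tE_\lambda^{-2})^{-1}=(\sigma+t+t\lambda|u\rangle\langle u|)^{-1}.$$
Fact 6 therefore gives
$$V_\lambda=c_r\int_0^\infty t^{r-1}\Big[1-\lambda'p-t\langle\psi|(\sigma+t+t\lambda|u\rangle\langle u|)^{-1}|\psi\rangle\Big]dt.$$
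Put $U(t):=t\langle u|(\sigma+t)^{-1}|u\rangle\in[0,\|u\|^2]$. By the Sherman–Morrison formula,
$$t\langle\psi|(\sigma+t+t\lambda|u\rangle\langle u|)^{-1}|\psi\rangle=t\langle\psi|(\sigma+t)^{-1}|\psi\rangle-\frac{\lambda|R(t)|^2}{1+\lambda U(t)}.$$
Thus
$$\frac{V_0-V_\lambda}\lambda=c_r\int_0^\infty t^{r-1}\Big[\frac p{1+\lambda\|u\|^2}-\frac{|R(t)|^2}{1+\lambda U(t)}\Big]dt.$$

We have $|R(t)|\le\|u\|$ for all $t>0$. As $t\to\infty$, $|R(t)|^2=p+O(1/t)$ and $U(t)=\|u\|^2+O(1/t)$. The bracket is therefore bounded in absolute value by a constant times $1/(1+t)$, uniformly for $\lambda\in[0,1]$. Since $t^{r-1}/(1+t)$ is integrable, dominated convergence shows that the right side tends to $\Lambda(u)$ as $\lambda\downarrow0$. ∎
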